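# The transportation problem with exclusionary side constraints under equal supplies and equal demands

Claude

*Autonomous unpublished manuscript*

#### Abstract

We study the Transportation Problem with Exclusionary Side Constraints (TPESC) with $n$ equal supplies and $m\le n$ equal demands. For common exclusionary sets, we show that feasibility can be decided in polynomial time if $m\in\{1,2,\lfloor n/2\rfloor,n-1,n\}$, and that this list is complete: a single polynomial-time reduction from satisfiability reaches every other pair $(n,m)$ with $m\le n$ and $n$ large enough. For $m=n-1$, the minimum cost can be approximated within a factor $n-1$, but not within $n^{1-\varepsilon}$ (unless P = NP). Finally, for a fixed supply $s$, a fixed demand $d$ and common exclusionary sets, feasibility is polynomial if $d$ divides $2s$, and NP-complete otherwise.

Keywords: Transportation problem; Exclusionary side constraints; Complexity dichotomy; Matroid matching

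## 1 Introduction

In the transportation problem with exclusionary side constraints (TPESC), goods are shipped from supply nodes to demand nodes at minimum cost, and each demand node lists pairs of supply nodes that may not both serve it. The model goes back to Cao [2], who used it to place containers in the rows of a storage yard. Branch-and-bound methods are given by Cao [2] and Sun [15].

Goossens and Spieksma [9] analysed its complexity in terms of the number of demand nodes. When all demand nodes list the same pairs, they obtained a pseudo-polynomial algorithm for two demand nodes and strong NP-completeness for three. When the lists may differ, they ruled out constant-factor approximation already for two demand nodes. Later work by Vancroonenburg et al. [17] and Ficker et al. [7] concentrates on the structure of the excluded pairs.

We ask how far the positive result of [9] extends to other numbers of demand nodes. To give an algorithm every chance, we take all supplies equal and all demands equal, and leave the excluded pairs arbitrary. In the storage yard, this amounts to spreading lots of one size over rows of one length. If the number of rows does not divide the number of lots, some lots have to be split, and the complexity turns out to be very sensitive to this. With $n$ supply nodes, feasibility is polynomial for $n-1$ demand nodes and NP-complete for $n-2$. It is polynomial for $\lfloor n/2\rfloor$ demand nodes and NP-complete for $\lceil n/2\rceil$.

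### 1.1 Problem statement

An instance has a set $S$ of $n$ supply nodes, a set $D$ of $m$ demand nodes, unit costs $c_{ij}\ge0$, and for each $j\in D$ a set $F_j$ of pairs of distinct supply nodes. Total supply equals total demand. The instance is *uniform* if all supplies are equal and all demands are equal. After scaling, **every supply is $m$ and every demand is $n$**, and we then speak of an *$(n,m)$-instance*.

A *solution* is a nonnegative matrix $x=(x_{ij})$ that ships all supply and meets all demand. Node $i$ *serves* $j$ if $x_{ij}>0$, and $C_j$ denotes the set of nodes serving $j$. The solution is *feasible* if no $C_j$ contains a pair from $F_j$. Its cost is $\sum c_{ij}x_{ij}$.

The exclusionary sets are *common* if all $F_j$ equal one set $F$. In that case, the *compatibility graph* $H$ has node set $S$, and its edges are the pairs outside $F$. A solution is feasible exactly when every $C_j$ is a clique of $H$.

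The support of a vertex of a transportation polytope is a forest on $S\cup D$, and the vertex is integral if the supplies and demands are (see [12], or Lemma 2.9 and Corollary 2.11 in [5]). Shrinking the support of a solution preserves feasibility. Hence every feasible instance with integer supplies and demands has an optimal solution that is integral and has a forest as its support. We call solutions with these two properties *basic*.

### 1.2 Our results

Let $m\le n$. We call $m$ *exceptional* for $n$ if
$$m\in\{1,\ 2,\ \lfloor n/2\rfloor,\ n-1,\ n\}.$$
For uniform instances with common sets, feasibility is polynomial when $m$ is exceptional (Section 2). Our main result is that all other values are hard (Section 3). The reduction takes a formula with $p$ variables, together with *any* non-exceptional pair $(n,m)$ in which $n$ is at least a constant times $p^3$. It produces an equivalent instance with exactly these numbers of nodes.

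Section 4 determines which exceptional values remain tractable with costs or with distinct exclusionary sets. The table collects the results for uniform instances with $m\le n$. The lower bounds on performance ratios assume P $\ne$ NP, and the last row is meant in the sense of Theorem 3.1 and Corollary 3.2.

| $m$ | Feasibility, common sets | Feasibility, arbitrary sets | Minimum cost, common sets |
|---|---|---|---|
| $1$ or $n$ | polynomial | polynomial | polynomial |
| $2$ | polynomial | NP-complete | polynomial |
| $\lfloor n/2\rfloor$ | polynomial | NP-complete | no finite ratio |
| $n-1$ | polynomial | polynomial | ratio $n-1$, but not $n^{1-\varepsilon}$ |
| any other | NP-complete | NP-complete | no finite ratio |

Section 5 settles feasibility with common sets for every fixed ratio $m/n$, including ratios above one. We do not classify the pairs with $m>n$ when the ratio varies.

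Some parts of this picture are known. The first row is elementary. The row $m=2$ and the hardness for $m=3$ follow from the arguments of [9] with small changes. If $m$ divides $n$, feasibility asks for a partition of $H$ into cliques of size $n/m$, which is NP-complete for each fixed size of at least three (Kirkpatrick and Hell [11]). If $n-m$ divides $n$ and $H$ is triangle-free, one meets the partition into connected subgraphs of equal size, shown to be hard by Dyer and Frieze [6]. If $m$ divides $n-1$, one meets spanning hypertrees. These can be found efficiently when the hyperedges have size three (Lovász [13]), while larger sizes give NP-complete problems (Thomassen, see [1]).

Our contribution is a lower bound that needs no divisibility assumption and leaves only the five exceptional values, together with the approximation threshold for $m=n-1$. We know of no earlier classification of this kind, and no earlier observation that TPESC feasibility is tractable for $n=m+1$ or $n=2m+1$.

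## 2 Uniform TPESC with an exceptional number of demand nodes

When $n-1$ is a multiple of $m$, the amounts to be shipped impose no condition beyond the shape of the support. This property of the transportation polytope goes back to Klee and Witzgall [12], and we include a short proof. We say that subsets $C_1,\dots,C_m$ of $S$ form a *spanning hypertree* if joining each $j\in D$ to the members of $C_j$ gives a tree on $S\cup D$.

**Lemma 2.1** *Let $n=km+1$ for an integer $k\ge1$. In a basic solution of an $(n,m)$-instance, the sets $C_j$ have size $k+1$ and form a spanning hypertree. Conversely, every spanning hypertree with sets of size $k+1$ supports a solution.*

**Proof.** Since $km<n$, each demand node is served by at least $k+1$ nodes. A forest on $S\cup D$ has at most $n+m-1=(k+1)m$ edges. For a basic solution both bounds must be tight, which gives the first statement.

For the converse, root the tree at a supply node, and let every other supply node send $1/k$ to its parent. Each demand node has $k$ children and so receives $1$. Now add these shipments over all $n$ choices of the root. Each supply node sends $(n-1)/k=m$, and each demand node receives $n$. $\square$

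For $k=1$, the sets $C_j$ are the edges of a spanning tree on $S$. Suppose that $C_j=\{i,i'\}$, and that deleting this edge leaves $h$ nodes on the side of $i'$. That side contains $h-1$ edges, so $x_{i'j}=h(n-1)-(h-1)n$. Thus
$$x_{i'j}=n-h,\qquad x_{ij}=h. \tag{1}$$

**Theorem 2.2** *For $(n,m)$-instances, the following can be done in polynomial time.*

*(a) If $m\in\{1,n\}$: decide feasibility and find an optimal solution.*

*(b) If $m=2$ and the sets are common: decide feasibility and find an optimal solution.*

*(c) If $m=\lfloor n/2\rfloor$ and the sets are common: decide feasibility.*

*(d) If $m=n-1$: decide feasibility and find a feasible solution of cost at most $n-1$ times the optimum. With common sets, such an instance is feasible if and only if $H$ is connected.*

**Proof.** (a) For $m=1$ there is only one solution. For $m=n$, scale all supplies and demands to one. An optimal assignment violates no exclusionary constraint.

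(b) We use the dynamic program of [9], allowing nodes that occur in no excluded pair to be split. A node that does occur in a pair cannot serve both demand nodes, since its partner could then serve neither. So a component of the graph $(S,F)$ that contains an edge can be shipped in at most two ways, given by its proper 2-colorings. An isolated node has supply 2 and can be shipped integrally in three ways. Process the components in turn, storing for each $z\in\{0,\dots,n\}$ the least cost of sending a total of $z$ to the first demand node.

(c) If $n=2m$, scale the supplies to one and the demands to two. The instance is then feasible exactly when $H$ has a perfect matching. If $n=2m+1$, Lemma 2.1 shows that the instance is feasible exactly when some $m$ triangles of $H$ form a spanning hypertree. Whether a given family of triples contains a spanning hypertree can be decided in polynomial time by the matroid matching algorithm of Lovász [13] (see also [3]).

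(d) Consider all pairs $(j,e)$ where $j\in D$ and $e=\{i,i'\}$ is a pair of supply nodes outside $F_j$. Give $(j,e)$ the weight $c_{ij}+c_{i'j}$. By Lemma 2.1, the instance is feasible exactly when we can select one pair for each $j$ so that the selected edges $e$ form a spanning tree on $S$. With common sets, this says that $H$ is connected.

In general, the selections are the common independent sets of size $n-1$ of a partition matroid and a graphic matroid. Weighted matroid intersection [14] finds a selection of minimum weight $W$, if one exists. Every positive shipment in a basic solution is at least one, so the optimum is at least $W$. No shipment exceeds the supply $n-1$, so the solution supported by our selection costs at most $(n-1)W$. $\square$

## 3 Uniform TPESC with any other number of demand nodes

We now show that, for $m\le n$, Theorem 2.2 has found all the tractable values of $m$.

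**Theorem 3.1** *There are a constant $K$ and an algorithm with the following property. The algorithm receives a formula $\varphi$ of Bounded Satisfiability (defined below) with $p$ variables, and positive integers $m\le n$ such that $n\ge Kp^3$ and $m$ is not exceptional for $n$. In time polynomial in $n$, it constructs an $(n,m)$-instance with common exclusionary sets that is feasible if and only if $\varphi$ is satisfiable.*

**Bounded Satisfiability**

Input: a formula $\varphi$ in conjunctive normal form with $p\ge1$ variables and $t$ clauses, in which every clause has two or three literals and every literal occurs in at most two clauses.

Question: is $\varphi$ satisfiable?

Tovey [16] proved NP-completeness for clauses of size two or three and at most three occurrences of each variable. Repeatedly eliminating variables that occur with only one sign gives the form above. Notice that $t\le2p$.

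Basic solutions certify feasibility, so Theorem 3.1 has the following consequence.

**Corollary 3.2** *Let $\mu(n)\in\{1,\dots,n\}$ be computable in time polynomial in $n$. Suppose that $\mu(n)$ is not exceptional for $n$ whenever $n$ belongs to some fixed infinite arithmetic progression. Then feasibility of $(n,\mu(n))$-instances with common exclusionary sets is strongly NP-complete.*

Examples are $m=n-2$, $m=\lceil n/2\rceil$, $m=\lfloor n/2\rfloor-1$ and $m=\lfloor\sqrt n\rfloor$.

When $m$ is close to $n$, a demand node needs only a little more than one supply node can give. These shortages accumulate along connected sets of supply nodes and limit their size. The next lemma makes this precise. It adds a clique to absorb the remaining supply, which is what frees us from divisibility assumptions.

**Lemma 3.3** *Let $m<n\le2m$, and put $r=n-m$ and $b=\lfloor n/r\rfloor$. Let $\Gamma=(V,E)$ be a triangle-free graph, and let $Z\subseteq V$ satisfy $|V|+2|Z|\le n$. Obtain $H$ from $\Gamma$ by adding a clique $P$ of $n-|V|$ new nodes, each adjacent to all of $Z$. Consider the $(n,m)$-instance with compatibility graph $H$.*

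*(i) If the instance is feasible, then $V$ can be partitioned into connected sets of at most $b$ nodes, such that every set disjoint from $Z$ has exactly $b$ nodes.*

*(ii) If $V$ can be partitioned into connected sets of at most $b$ nodes, each of which meets $Z$, then the instance is feasible.*

**Proof.** (i) Take a feasible solution. Every $C_j$ has at least two nodes, because $m<n$. Hence $C_j$ is either an edge of $\Gamma$, or it meets $P$ and lies in $P\cup Z$. The sets of the first kind form a multigraph on $V$, with one edge for each such demand node. We partition $V$ into the components of this multigraph.

Consider a component with $k$ nodes and $e\ge k-1$ edges. Comparing demand with supply gives $en\le km<kn$. So $e=k-1$ and $(k-1)n\le km$, that is, $kr\le n$. Thus $k\le b$. If the component avoids $Z$, all its supply goes to its own $e$ demand nodes. Then $kr=n$, and $k=b$.

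(ii) In each set of the partition, choose a spanning tree and a root in $Z$. For a non-root node $v$, let $h_v<b$ be the number of nodes in its subtree. We use one demand node for $v$. It receives $h_vr$ from the parent of $v$, and $n-h_vr>0$ from $v$.

Including what it sends on behalf of its children, a non-root node $v$ ships
$$(n-h_vr)+(h_v-1)r=m.$$
The root of a set of $k$ nodes ships $(k-1)r\le n-r=m$. No supply is exceeded, so we have used at most $m$ demand nodes.

The remaining supply lies at the roots and in $P$. It amounts to at least $|P|m\ge2|Z|m\ge|Z|n$, so at least $|Z|$ demand nodes are unused. Each root sends its remaining supply to an unused demand node of its own. The nodes of $P$ meet all demand that is left. Every $C_j$ is then a clique of $H$. $\square$

**Proof of Theorem 3.1.** Since $m$ is not exceptional, we have $m\ge3$, $n\ge m+2$ and $n\notin\{2m,2m+1\}$. We distinguish five cases. In the first four we assume only that $n\ge K_0p^3$, where $K_0\ge84$ is a sufficiently large constant. We set $K=2K_0$.

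*Case 1: $n\ge3m$ and $m<7p$.*

As in [9], we use graph coloring. The standard reduction [8] gives a graph $G$ with $g=O(p)$ vertices that is 3-colorable exactly when $\varphi$ is satisfiable. For $K_0$ large enough, $n\ge gm\ge g+m-3$.

The supply nodes are the vertices of $G$, a set of $m-3$ *blockers*, and as many *fillers* as are needed to reach $n$ nodes. The set $F$ consists of the edges of $G$, all pairs of blockers, and all pairs formed by a blocker and a vertex of $G$.

In a feasible solution, the blockers serve at least $m-3$ demand nodes, which leaves at most three for the vertices of $G$. Coloring each vertex by a demand node that it serves gives a 3-coloring. Conversely, given a 3-coloring, send each color class and each blocker to a separate demand node. None receives more than $gm\le n$, and the fillers meet the remaining demand.

*Case 2: either $n\ge3m$ and $m\ge7p$, or $3m/2<n<2m$.*

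In the second range we also have $m>n/2\ge7p$. We create a *main node* for each literal, each variable and each clause, so there are $N=3p+t\le5p$ main nodes. In the second range only, each main node also gets a *leaf*, which is adjacent in $H$ to that node alone. Define
$$(k,w)=\begin{cases}(m,\ m)&\text{if } n\ge3m,\\ (m-N,\ 2m-n)&\text{if } 3m/2<n<2m.\end{cases}$$
In both ranges, $k\ge2p$ and $0<w\le n/3$.

We add $k-2p$ blockers. In either range we now have $m+p+t$ nodes. This is at most $n$, because $n-m>m/2>3p$. We add fillers to reach $n$ nodes. Besides the edges at the leaves, $H$ has exactly the following edges.

- Each literal node is adjacent to the node of its variable and to the nodes of the clauses containing it.
- Any two clause nodes are adjacent.
- Each filler is adjacent to all other nodes except the leaves.

Consider a leaf. A demand node that it serves can be served only by the leaf and its main node, which together hold $2m<2n$ units. So the leaf serves exactly one demand node, and its main node sends $n-m$ units there. These shipments are forced, and they involve different demand nodes for different leaves. After setting them aside, the two ranges look alike: $k$ demand nodes remain, and each main node has $w$ units left.

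Suppose that the instance is feasible. The literal nodes and the blockers are $k$ pairwise non-adjacent nodes with positive remaining supply. Hence each of them serves exactly one of the $k$ remaining demand nodes, and each such demand node is served by exactly one of them. A variable node must therefore share a demand node with one of its two literal nodes. Choose such a literal for each variable and declare it false. Similarly, a clause node shares a demand node with one of its literals. This literal was not declared false, since clause nodes are not adjacent to variable nodes. So $\varphi$ is satisfied.

Conversely, take a satisfying assignment. Give each literal node and each blocker its own remaining demand node. Send each variable node along with its false literal, and each clause node along with one of its true literals. A demand node then receives at most $\max\{3w,m\}\le n$ units, and the fillers meet the remaining demand.

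In the next two cases, $m+2\le n\le3m/2$, and we apply Lemma 3.3. Here $r=n-m\ge2$ and $3\le b\le n/2$. We will use the following observation. In a partition as in Lemma 3.3(i), no node outside $Z$ forms a set by itself. In particular, a leaf outside $Z$ lies in the same set as its neighbor.

*Case 3: $m+2\le n\le3m/2$ and $r\ge4p$.*

The graph $\Gamma$ has a node for each literal, and these nodes form $Z$. For each variable there is a star on $b-1$ nodes, whose center is adjacent to the two literal nodes of that variable. For each clause there is a node adjacent to its literal nodes. This graph is bipartite, and
$$|V|+2|Z|\le p(b-1)+2p+2p+4p=p(b+7)\le4pb\le rb\le n.$$

Suppose that the instance is feasible, and take a partition as in Lemma 3.3(i). Each star lies within one set. A star has $b-1$ nodes and avoids $Z$, so its set contains exactly one more node, which is one of its two literal nodes. Declare that literal false. A clause node is not alone in its set, so that set contains one of its literals. This literal is true, because the sets of the false literals contain no clause nodes.

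Conversely, given a satisfying assignment, group each star with its false literal and each clause node with one of its true literals. Every set is connected, meets $Z$, and has at most $b$ nodes. Lemma 3.3(ii) applies.

*Case 4: $m+2\le n\le3m/2$ and $r<4p$.*

There may now be too little room for one star per variable, so we let a single set choose all the false literals. We borrow two devices from reductions for connected partitions [6, 10]: pendant nodes that act as weights, and a ladder of literal pairs.

Add $p$ variables that occur in no clause. Number the $L=2p$ variables so that the original ones get odd numbers. The graph $\Gamma$ has layers $0,\dots,L+1$:

- layer $0$ is a single node $u$;
- layer $i$, for $1\le i\le L$, consists of the two literal nodes of variable $i$;
- layer $L+1$ is $Z=\{z,z'\}$.

Any two nodes in consecutive layers are adjacent. Each clause has a node adjacent to its literal nodes. Finally, we attach one leaf to each literal node, $2L+1$ leaves to each clause node, and $b-2L-2$ leaves to $u$. Clause nodes have neighbors in odd layers only, so $\Gamma$ is bipartite.

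To check the sizes, put $R=2L+1+t(2L+2)\le17p^2$. Since $r<4p$ and $n\ge84p^3$, we have $b\ge21p^2\ge R+4$. In particular $b>2L+2$. Moreover, $|V|=b+R$, and so $|V|+2|Z|\le2b\le n$.

Suppose that the instance is feasible, and take a partition as in Lemma 3.3(i). Let $U$ be the set containing $u$. Apart from $u$ and its leaves, $U$ has at most $2L+1$ nodes. So it contains no clause node, since a clause node with its leaves has $2L+2$ nodes.

If $U$ avoided $Z$, it would have exactly $2L+1$ further nodes. But these nodes would come in pairs, each consisting of a literal node and its leaf, which is impossible. Hence $U$ contains a path from $u$ to $Z$, and this path visits every layer. One literal node and leaf per variable, together with one node of $Z$, already account for $2L+1$ nodes. Therefore $U$ contains exactly one literal of each variable. Declare these literals false.

A clause node with its leaves has fewer than $b$ nodes and avoids $Z$. So its set also contains one of its literals. That set is not $U$, and thus the literal is true.

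Conversely, take a satisfying assignment and extend it to the added variables. Let one set consist of $u$, the false literals, their leaves and those of $u$, and $z$. This set is connected and has $b$ nodes. The other $R\le b$ nodes also form a connected set, which contains $z'$. Lemma 3.3(ii) applies.

*Case 5: $2m+2\le n<3m$.*

Put $n'=n-m$. Then $m+2\le n'<2m$ and $n'\ge n/2\ge K_0p^3$. One of Cases 2–4 provides an $(n',m)$-instance equivalent to $\varphi$. To its compatibility graph we add $m$ pairwise non-adjacent nodes, each adjacent to all old nodes.

In a feasible solution of the resulting $(n,m)$-instance, each new node sends its whole supply $m$ to a demand node of its own. What remains are $n'$ supplies of size $m$ and $m$ demands of size $n'$, with no additional restrictions. This is exactly the $(n',m)$-instance, so the two instances are equivalent.

The five cases cover all non-exceptional pairs, and each construction takes time polynomial in $n$. $\square$

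## 4 Uniform TPESC with costs or distinct exclusionary sets

Storage rows may differ in what they can hold together and in how expensive they are to reach. In this section we show that Theorem 2.2 cannot be strengthened much in either direction. The first result is a routine variation on earlier reductions, included to complete the table.

**Theorem 4.1** *With arbitrary exclusionary sets, feasibility of $(n,m)$-instances is strongly NP-complete for $m=2$ and for $m=\lfloor n/2\rfloor$. With common sets, $m=\lfloor n/2\rfloor$ and costs in $\{0,1\}$, it is NP-complete to decide whether a feasible instance has optimum zero. These statements hold for either parity of $n$.*

**Proof.** For $m=2$ we follow [9]. Let $F_1$ be the edge set of a graph on $S$, and let $F_2=\emptyset$. The instance is feasible exactly when this graph has an independent set of $\lceil n/2\rceil$ vertices. To ask whether a graph on $g$ vertices has an independent set of size $k$, where $1\le k\le g$, take any $n\ge2g$. Add $\lceil n/2\rceil-k$ isolated vertices, and then add vertices adjacent to everything until there are $n$.

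For $m=\lfloor n/2\rfloor$, take a formula of Bounded Satisfiability and any $n\ge6p$. Create a supply node for each variable and each clause, and add fillers to reach $n$ nodes. Let $F$ consist of all pairs formed by a variable node and a clause node. Label $2p$ of the demand nodes with the literals. Shipping is free from any filler, and from a variable or clause node to a demand node labelled with one of its literals. All other costs are one. The instance is feasible, because $p+t\le m$.

Given a satisfying assignment, send each variable node to its false literal and each clause node to one of its true literals. No demand node receives more than $2m\le n$, and the fillers complete a feasible solution of cost zero. Conversely, given such a solution, declare false one literal served by each variable node. Each clause node serves one of its own literals, and this literal is not false.

For arbitrary sets we replace the costs by exclusions. Starting from $F_j=F$, add to $F_j$ all pairs containing $i$ whenever $c_{ij}=1$. As $m<n$, node $i$ cannot serve $j$ alone, so it can no longer serve $j$ at all. The feasible solutions are now those that had cost zero. $\square$

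For $m=n-1$, no argument based on optimum zero can work, because Theorem 2.2(d) recognizes that situation. Still, the performance ratio in that theorem is almost the best possible. By (1), one unit of cost may be paid once or on the order of $n$ times, depending on its position in the tree. We combine this with the idea behind the hardness of finding a path whose edges have distinct colors (see [4]).

**Theorem 4.2** *Let $0<\varepsilon<1$. Unless P = NP, no polynomial-time algorithm has performance ratio $n^{1-\varepsilon}$ on feasible $(n,n-1)$-instances, even with common exclusionary sets and costs in $\{0,1\}$.*

**Proof.** We reduce from Bounded Satisfiability. Choose $n\ge\max\{40p,(3p)^{1/\varepsilon}\}$, bounded by a polynomial in $p$.

The graph $H$ contains $p+t$ *blocks*, one for each variable and one for each clause. Block $k$ has two *end nodes* $a_k$ and $a'_k$. A clause block is the edge $a_ka'_k$. A variable block is a 4-cycle, in which the two literal nodes of the variable are adjacent to both end nodes.

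We add two nodes $u$ and $v$, and the *links* $ua_1$, $a'_ka_{k+1}$ for $k<p+t$, and $a'_{p+t}v$. So far there are at most $10p$ nodes. All remaining nodes become leaves attached to $u$ or $v$, at least $n/3$ to each. Since $H$ is connected, the instance is feasible.

We call a demand node $j$ *free at* $i$ if $c_{ij}=0$. Every demand node is free at $u$, at $v$ and at all leaves. In addition, we designate the following demand nodes, at most $9p$ in total.

- Each literal has two demand nodes. They are free at its literal node, at the end nodes of its variable block, and at the end nodes of the blocks of the clauses containing it.
- Each variable has one demand node, which is free at its two literal nodes.
- Each link has one demand node, which is free at both ends of the link.

All other costs are one.

Suppose that $\varphi$ is satisfiable. In each variable block $k$, delete the edge between the true literal and $a'_k$. This leaves a spanning tree of $H$, whose edges we assign to demand nodes as follows.

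- The two edges at a false literal go to the two demand nodes of that literal.
- The edge at a true literal goes to the demand node of its variable.
- Each clause edge goes to a separate demand node of a true literal in that clause. This is possible because a literal occurs in at most two clauses.
- Each link goes to its own demand node.
- The edges at the leaves of $u$ and $v$ go to the remaining demand nodes.

By Lemma 2.1 this gives a feasible solution. The only shipments that cost anything go from $a_k$, in a variable block, to the demand node of that variable. By (1), each consists of one unit. So the optimum is at most $p$.

Conversely, suppose that the optimum is at most $n/3$. Take an optimal basic solution, and consider the path from $u$ to $v$ in its spanning tree. Deleting an edge of this path leaves more than $n/3$ nodes on each side. By (1), the demand node of such an edge must be free at both its ends.

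In each variable block, the path uses both edges at one literal node. Only the two demand nodes of that literal are free at both ends of either edge, so both are used there. Declare this literal false. The path also uses every clause edge. The demand node of that edge belongs to a literal of the clause, and this literal cannot be false. So $\varphi$ is satisfiable.

Since $n^{1-\varepsilon}p\le n/3$, an algorithm with ratio $n^{1-\varepsilon}$ returns a solution of cost at most $n/3$ exactly when $\varphi$ is satisfiable. $\square$

## 5 Uniform TPESC with fixed supply and demand

In many settings the lot size and the row length are given, and only the size of the yard varies. We therefore fix positive integers $s$ and $d$, and consider instances in which every supply is $s$ and every demand is $d$. Here $s>d$ is allowed, so demand nodes may outnumber supply nodes.

**Theorem 5.1** *For fixed $s$ and $d$ and common exclusionary sets, feasibility can be decided in polynomial time if $d$ divides $2s$, and is NP-complete otherwise.*

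**Proof.** By scaling, we may assume that $s$ and $d$ are coprime. The condition then reads $d\le2$. If $d=1$, every integral solution is feasible. If $d=2$, replace each node of $H$ by a clique of $s$ copies, making copies of adjacent nodes adjacent. The instance is feasible exactly when this graph has a perfect matching.

For $d\ge3$ we use the following problem, which is NP-complete for every such $d$ [11].

**Partition into $d$-Cliques**

Input: a graph $G$ whose number of vertices $g$ is a multiple of $d$.

Question: can the vertices of $G$ be partitioned into cliques of size $d$?

Choose $k\in\{1,\dots,d-1\}$ with $ks\equiv-1\pmod d$. We obtain $H$ from $G$ by attaching $s-1$ new cliques to each vertex $v$. Each clique has $k$ nodes, all adjacent to $v$ and to nothing else outside the clique. The number of nodes $n=g(1+(s-1)k)$ is a multiple of $d$, and we take $m=ns/d$ demand nodes.

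Consider an integral feasible solution and a clique $Q$ attached to $v$. The demand nodes served by $Q$ receive $ks$ units from $Q$ and the rest from $v$. So the amount that $v$ sends to them is congruent to $1$ modulo $d$. Different attached cliques serve different demand nodes. Since $v$ has only $s$ units for its $s-1$ cliques, each of these amounts is exactly one. Thus each vertex of $G$ has one unit left, and the remaining demand nodes partition $G$ into cliques of size $d$.

Conversely, each attached clique, with one unit from its vertex $v$, fills $(ks+1)/d$ demand nodes. A partition of $G$ into cliques of size $d$ fills the others. $\square$

The classification for $m>n$ with a varying ratio remains open, and it contains tractable cases that Theorem 5.1 does not reveal. For example, let $m=qn-1$ for a positive integer $q$. An $(n,m)$-instance with common sets is then feasible exactly when $H$ is connected. Indeed, the supply $hm$ of a component with $h$ nodes must be a multiple of $n$, which forces $h=n$. If $H$ is connected, each supply node can fill $q-1$ demand nodes on its own, and Theorem 2.2(d) applies to what is left.
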